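\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{A Sharp Threshold for Exact Inference in the Fractional Poisson Ornstein--Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an Ornstein--Uhlenbeck process driven by fractional Poisson noise of intensity $\lambda$ and observed with step $\Delta$. We prove that finitely many observations almost surely determine the drift without any error if and only if $\lambda\Delta\le1$, and we find the order of the minimax probability of error. Above this threshold, in the ergodic case, the best probability of exact recovery is the extinction probability of a Poisson branching process, and with the remaining probability even an accuracy $\exp(-(\log n)^\kappa)$ is out of reach. Nevertheless, just above the threshold the drift can be estimated at a rate $n^{-\alpha}$, where $\alpha\to\infty$ as $\lambda\Delta\downarrow1$.
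\end{abstract}

\section{Introduction}

The fractional Poisson process $N^H$ of Wang, Wen and Zhang \cite{WWZ} is the integral of the Molchan--Golosov kernel against a compensated Poisson process of intensity $\lambda$. For $H\in(1/2,1)$ it is continuous, has long memory, and has the covariance of fractional Brownian motion (fBm); see also \cite{TM}. Araya, Bahamonde, Roa and Torres \cite{ABRT} raised the problem of estimating $\theta$ in
\begin{equation}\label{sde}
dX_t=\theta X_t\,dt+dN^H_t,\qquad X_0=0.
\end{equation}
They pointed out that neither the finite dimensional distributions nor a likelihood are available, and they therefore worked with a random walk approximation. Their simulations suggest the rates $n^{-1/2}$, $(n/\log n)^{-1/2}$ and $n^{H-1}$, according as $H$ is below, equal to or above $3/4$.

This article treats equation \eqref{sde} itself. We ask how well $\theta$ can be estimated, by any method, from $X_\Delta,\dots,X_{n\Delta}$, when $H$ and $\lambda$ are known. Three lines of earlier work bear on the question.

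\begin{itemize}
\item Gaussian noise with memory: For fBm and $\theta<0$, the maximum likelihood estimator converges at the square root rate \cite{KL}. Least squares estimators show the change of behaviour at $H=3/4$ \cite{HN,HNZ}.
\item Jump noise without memory: If the noise is a compound Poisson subordinator, the minimum ratio estimator studied in \cite{BDY,JMV} is exact as soon as one sampling interval has no jump. This happens for every $\lambda$ and $\Delta$. The argument fails for \eqref{sde}, because all past jumps act on every interval. In a related direction, Bevilacqua and Araya \cite{BA} use the rarity of Poisson points to improve on linear prediction of a moving average.
\item Sampling theory: A stream of pulses of known shape can often be reconstructed from as many samples as it has free parameters \cite{VMB,ME}. See \cite{WV} for an information theoretic form of this principle, and \cite{GRS} for critical densities in shift-invariant spaces.
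\end{itemize}

We show that the answer is governed by $\mu=\lambda\Delta$, the mean number of jumps per observation, and that the critical value is $\mu=1$ for every $H$. For $\mu\le1$ the drift is found exactly after finitely many observations. For $\mu>1$ this is impossible, and for $\theta<0$ we give a lower bound on the error. For $\mu$ slightly larger than $1$, the error can still be made smaller than any prescribed power of $1/n$. To our knowledge, no lower bound and no rate faster than $n^{-1/2}$ was known for the discretely observed model with $\theta<0$.

Counting unknowns, as in \cite{VMB}, suggests the value $\mu=1$. The proofs have to overcome the following difficulties.

\begin{itemize}
\item Having more equations than unknowns does not exclude a second solution with another drift. We exclude it by a tangent space argument, modelled on the Terracini and trisecant lemmas of projective geometry (see \cite{CC}).
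\item For $\mu>1$, the lower bound needs the smallest singular value of a large random matrix with long range entries, at any density above the critical one. We combine the sprinkling method of percolation theory with a potential function for rank one updates, in the spirit of \cite{BSS}. We then integrate by parts in the jump times, as in \cite{CP}.
\item For $\mu>1$, an estimator can find more observations than jumps only in rare windows, and the whole unknown past acts on each of them.
\end{itemize}

Section 2 describes the model and states the results. Section 3 contains the proofs. Section 4 gives some numerical values and the questions that remain open.

\section{Preliminaries and main results}

\subsection{Fractional Poisson process}

Put $a=H-1/2\in(0,1/2)$. Let $N$ be a Poisson process of intensity $\lambda$ with jump times $\tau_1<\tau_2<\cdots$. Then
\[
N^H_t=\frac1{\Gamma(a)\sqrt\lambda}\int_0^t\Big(\int_s^t z(u,s)\,du\Big)(dN(s)-\lambda\,ds),\qquad z(u,s)=\Big(\frac us\Big)^a(u-s)^{a-1}.
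\]
The process $\Delta^{-H}X_{\Delta t}$ solves \eqref{sde} with drift $\theta\Delta$ and intensity $\mu=\lambda\Delta$. So from now on $\Delta=1$ and $\lambda=\mu$.

We call $(k-1,k)$ the \emph{cell} $k$. The \emph{idle times} are
\[
T_i=\min\{k\in\mathbb N: N(k)=k-i\},\qquad i\ge1,
\]
with $\min\emptyset=\infty$. The number of idle times up to $k$ is $d(k)=\max_{0\le l\le k}(l-N(l))$, the maximum being over integers. The classical Borel--Tanner formula \cite{Tan} gives
\begin{equation}\label{borel}
\PP(T_i=k)=\frac ik\,e^{-\mu k}\frac{(\mu k)^{k-i}}{(k-i)!},\qquad \PP(T_i<\infty)=q(\mu)^i.
\end{equation}
Here $q(\mu)$ is the smallest root of $q=e^{-\mu(1-q)}$. It is the extinction probability of a Galton--Watson process with Poisson$(\mu)$ offspring. It is continuous in $\mu$, and equals $1$ exactly when $\mu\le1$.

\subsection{Parameter estimation in the Ornstein--Uhlenbeck process}

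We work with $Y=\Gamma(a)\sqrt\mu\,X$. Solving \eqref{sde} gives
\[
Y_t=\sum_jG_\theta(t,\tau_j)-M_\theta(t),
\]
where $G_\theta(t,s)=0$ for $t\le s$ and, with $b=\mu\Gamma(a)\Gamma(1-a)$,
\[
G_\theta(t,s)=\int_s^te^{\theta(t-u)}z(u,s)\,du\quad(t>s),\qquad M_\theta(t)=b\int_0^te^{\theta(t-u)}u^a\,du .
\]
A change of variable shows that, for $t>s$,
\begin{equation}\label{rep}
G_\theta(t,s)=(t-s)^a\cdot s^{-a}\int_0^1e^{\theta(t-s)(1-v)}\big((1-v)s+vt\big)^av^{a-1}dv .
\end{equation}
The factor after $(t-s)^a$ is holomorphic for $\re t,\re s>0$ and equals $1/a$ at $t=s$.

Let $G^\omega_\theta$ be the kernel obtained by replacing $(u/s)^a$ in $z$ by $((1+\omega u)/(1+\omega s))^a$. Then $G_\theta(k+t,k+s)=G_\theta^{1/k}(t,s)$, and $G^0_\theta(t,s)$ depends only on $t-s$.

For a drift $\theta'$ and points $s'_1,\dots,s'_p\in(0,k)$, put
\[
\Phi_k(\theta';s')=\Big(\sum_jG_{\theta'}(l,s'_j)-M_{\theta'}(l)\Big)_{1\le l\le k}.
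\]
We call $(\theta';s')$ an \emph{explanation} at time $k$ if $\Phi_k(\theta';s')=(Y_1,\dots,Y_k)$.

Given an integer $D$, define $\hat\theta^D_n$ as follows. Find the first $k\le n$ at which there is an explanation with at most $k-D$ points, and return the infimum of the drifts of these explanations. Return $0$ if there is no such $k$ or the infimum is infinite. This is a Borel function of the data, because continuous images of $\sigma$-compact sets are Borel.

\subsection{Main Results}

For a nondegenerate interval $\Theta\subset\R$, let
\[
\mathcal R_n=\inf_{\hat\theta_n}\sup_{\theta\in\Theta}\PP_\theta(\hat\theta_n\ne\theta),
\]
where the infimum is over all Borel functions of $X_1,\dots,X_n$.

\begin{thm}\label{t1}
Let $H\in(1/2,1)$ and $\mu>0$.
\begin{itemize}
\item[(i)] For every $\theta$, the law of $(X_1,\dots,X_n)$ is absolutely continuous on the event $\{T_1>n\}$ and singular on its complement.
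\item[(ii)] There is an absolute constant $D$ such that, for every $\theta\in\R$, we have $\hat\theta_n^D=\theta$ almost surely on $\{T_D\le n\}$.
\item[(iii)] We have $\PP(T_1>n)\le\mathcal R_n\le\PP(T_D>n)$. Hence, with constants depending only on $\mu$,
\[
\mathcal R_n\asymp\begin{cases}n^{-3/2}e^{-n(\mu-1-\log\mu)},&\mu<1,\\ n^{-1/2},&\mu=1,\\ 1,&\mu>1.\end{cases}
\]
Estimators that, for every $\theta\in\Theta$, almost surely equal $\theta$ for all large $n$ exist if and only if $\mu\le1$.
\end{itemize}
\end{thm}

In the next two theorems, $\Theta$ is a nondegenerate compact interval in $(-\infty,0)$.

\begin{thm}\label{t2}
Let $\mu>1$.
\begin{itemize}
\item[(i)] There is an absolute constant $\kappa$ such that every sequence of estimators satisfies
\[
\limsup_{n\to\infty}\ \inf_{\theta\in\Theta}\PP_\theta\Big(|\hat\theta_n-\theta|\le e^{-(\log n)^\kappa}\Big)\le q(\mu).
\]
\item[(ii)] There are estimators with $\liminf_n\PP_\theta(\hat\theta_n=\theta)\ge q(\mu)$ for every $\theta\in\Theta$.
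\end{itemize}
\end{thm}

\begin{thm}\label{t3}
There are $c,\eps_0>0$, depending only on $H$ and $\Theta$, with the following property. If $\mu=1+\eps$ with $0<\eps\le\eps_0$, then there are estimators such that
\[
\sup_{\theta\in\Theta}\PP_\theta\big(|\hat\theta_n-\theta|>n^{-\alpha}\big)\to0,\qquad \alpha=\frac{c}{\eps\log(1/\eps)} .
\]
\end{thm}

\begin{rem}
Theorem \ref{t1}(i) shows that the sample never has a Lebesgue density, which accounts for the difficulty with the likelihood noted in \cite{ABRT}. The singular part has mass $\PP(T_1\le n)$, and this tends to $q(\mu)$.
\end{rem}

\section{Proofs: Preliminary lemmas}

We write $\gamma_\theta(s)=(\partial_sG_\theta(l,s))_{l\le k}\in\R^k$, the dimension $k$ being clear from the context. On cell $i$ this curve is analytic and takes values in $E_i=\operatorname{span}(e_i,\dots,e_k)$. Its derivative in $s$ is $\gamma_\theta'$.

\begin{lem}\label{indep}
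Let $i_1\le\dots\le i_p\le k$ be cells and let $r_j\in\{1,2\}$. Assume that $\sum_{j'\ge j}r_{j'}\le k-i_j+1$ for every $j$. Then, for almost all choices of $s_j$ in cell $i_j$, the vectors $\gamma_\theta(s_j)$, $j\le p$, together with the vectors $\gamma_\theta'(s_j)$ for which $r_j=2$, are linearly independent. The same holds for the kernel $G^0_\theta$.
\end{lem}

\begin{proof}
The values of $\gamma_\theta$ on cell $i$ span $E_i$. Indeed, suppose that $\sum_{l\ge i}x_l\partial_sG_\theta(l,s)$ vanishes on the cell, and let $l$ be the first index with $x_l\ne0$. The identity continues analytically to $s<l$. By \eqref{rep}, exactly one term is unbounded as $s\uparrow l$, a contradiction.

Now choose the points from the last to the first. The vectors with index $j'>j$ span a subspace $U\subset E_{i_j}$ of codimension at least $r_j$. The image of $\gamma_\theta$ in $E_{i_j}/U$ is an analytic curve that spans this space, so it is nonzero almost everywhere. If $r_j=2$, it does not lie in a one-dimensional subspace, so it is almost everywhere independent of its derivative.
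\end{proof}

Let $i_j$ be the cell of $\tau_j$. Then $j-1\ge N(i_j-1)\ge i_j-1-d(i_j-1)$. Hence, for $j\le k-d(k)$,
\begin{equation}\label{hall}
(k-d(k))-j+1\le(k-i_j+1)-\big(d(k)-d(i_j-1)\big).
\end{equation}
So Lemma \ref{indep} applies to the first $k-d(k)$ jumps, which all lie in $(0,k)$. The last term in \eqref{hall} is the room left for derivatives.

\begin{lem}\label{zeros}
There is an absolute constant $m_0$ with the following property. Let $\theta\ne\theta'$ and $\nu\in\{0,1\}$, and let
\[
F(t)=\sum_jc_j\partial_s^\nu G_\theta(t,s_j)-\sum_jc'_j\partial_s^\nu G_{\theta'}(t,s'_j)-c_0\big(M_\theta(t)-M_{\theta'}(t)\big),
\]
with at most five terms in each sum. Suppose that $F$ has $m_0$ positive zeros larger than all the $s_j$ and $s'_j$. Then $c_0=0$. If the $s_j$ are distinct and the $s_j'$ are distinct, then all $c_j$ and $c_j'$ vanish too. The same holds for $G^0$, without the last term.
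\end{lem}

\begin{proof}
By Rolle's theorem, $F_2=t^{1-a}(\partial_t-\theta)(\partial_t-\theta')F$ has at least $m_0-2$ such zeros. Since $(\partial_t-\theta)G_\theta=z$ and $(\partial_t-\theta)M_\theta=bt^a$,
\[
F_2(t)=-c_0b(\theta-\theta')t+\sum_\sigma P_\sigma(t)(t-\sigma)^{a-3}.
\]
Here $\sigma$ runs over the distinct points among the $s_j,s'_j$, and the $P_\sigma$ are polynomials of degree at most $3$.

Thus $F_2$ has at most eleven terms. Each is a rational function times a positive function with rational logarithmic derivative, and all degrees are bounded. Dividing by one term and differentiating removes that term and preserves this form. By induction and Rolle's theorem, the number of zeros is bounded by an absolute constant unless $F_2\equiv0$. So $F_2\equiv0$ if $m_0$ is large.

Analytic continuation around $\sigma$ multiplies the term with $P_\sigma$ by $e^{2\pi\mathrm ia}\neq1$ and fixes the others. Hence every $P_\sigma$ vanishes, and then $c_0=0$. Let $c,c'$ be the coefficients attached to $\sigma$ in the two sums (zero if absent), and let $\zeta=\partial_s^\nu z(\cdot,\sigma)$. The identity $P_\sigma=0$ says that $(c-c')\zeta'=(c\theta'-c'\theta)\zeta$. As $\zeta'/\zeta$ is unbounded near $\sigma$, we get $c=c'$, and then $c=0$. For $G^0$, omit the factor $t^{1-a}$.
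\end{proof}

\begin{lem}\label{sard}
Let $F(s,u)$ be a real analytic map on a product of open subsets of Euclidean spaces. For almost every $s$, and for all $u$ with $F(s,u)=0$, the range of $\partial_sF(s,u)$ is contained in the range of $\partial_uF(s,u)$.
\end{lem}

\begin{proof}
The zero set of $F$ is a countable union of analytic submanifolds \cite{BM}. By Sard's theorem, almost every $s$ is a regular value of the projection $(s,u)\mapsto s$ on each of them. For such $s$, every direction $\dot s$ lifts to a tangent vector $(\dot s,\dot u)$, and $\partial_sF\,\dot s+\partial_uF\,\dot u=0$.
\end{proof}

\begin{lem}\label{taylor}
Let $f$ be holomorphic and bounded by $1$ on $\{\re w>0,\ |w|<3L\}$, and let $0<x\le L$. On $[x,2x]$, the term of degree $j$ in the Taylor series of $f$ at $3x/2$ is bounded by $3^{-j}$. In particular, the Taylor polynomial of degree $h$ has error at most $e^{-h}$ there.
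\end{lem}

\begin{proof}
Apply Cauchy's estimate in the disc with centre and radius $3x/2$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Throughout we condition on the numbers of jumps in the relevant cells. The jump times then have a density.

(i) If $T_1>n$, then $d(n)=0$. By \eqref{hall} and Lemma \ref{indep}, the derivative of $(Y_1,\dots,Y_n)$ in the jump times has rank $n$ almost surely. This gives absolute continuity. If $T_1=k\le n$, then $(Y_1,\dots,Y_k)$ is a smooth function of $k-1$ variables, so it lies in a fixed null set.

(ii) Put $D_0=8(m_0+1)$ and $D=2D_0+7$. If $T_D$ is finite, the true parameters are an explanation at time $T_D$ with $T_D-D$ points. So it suffices to prove that, almost surely, every explanation $(\theta';s')$ at a time $k\le T_D$ with at most $k-D$ points has $\theta'=\theta$. Suppose that $\theta'\neq\theta$.

Call a point of $s'$ \emph{free} if it is not an integer, and let $p(l)$ be the number of free points in $(0,l)$. There are countably many choices of $k$, of the integer points and of the cells of the free points, so we may fix them. Let $A$ be the derivative of $\Phi_k$ at $(\theta';s')$ with respect to $\theta'$ and the free points. It has $p(k)+1\le k-D+1$ columns.

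For $l\le k$, let $V_l\subset\R^l$ be the span of the vectors $\gamma_\theta(\tau_j)$. By \eqref{hall} and Lemma \ref{indep}, $\dim V_l\ge l-d(l)$. By Lemma \ref{sard}, $V_k\subset\operatorname{range}A$. Projecting on the first $l$ coordinates gives
\begin{equation}\label{count}
p(l)+1\ge l-d(l),\qquad l\le k.
\end{equation}
Taking $l=k$ gives $d(k)\ge D-1$. Also $d(k)\le D$, because $k\le T_D$, and so $\dim V_k\ge k-D$. It follows that
\begin{equation}\label{rank}
\dim\ker A\le1,\qquad \dim(\operatorname{range}A/V_k)\le1,
\end{equation}
and that at most one point of $s'$ is an integer. Put $l_1=T_{D_0}$, $l_2=T_{2D_0}$ and $l_3=T_{2D_0+6}\le k$.

\emph{Case 1: $p(l_1)\le2$.} By \eqref{count}, $N(l_1)=l_1-d(l_1)\le3$. So $(0,l_1)$ contains at most three jumps and at most three points of $s'$. They cut it into at most seven open intervals, one of which contains $m_0$ integers. At these integers the explanation agrees with $Y$. This contradicts Lemma \ref{zeros} with $\nu=0$ and $c_0=1$.

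\emph{Case 2: $p(l_1)\ge3$.} By \eqref{rank}, three free points cannot coincide. So there are two distinct free points $s_1',s_2'<l_1$. By \eqref{rank} again, there is $(c_1',c_2')\ne0$ such that, after projection on $\R^{l_3}$,
\begin{equation}\label{rel}
\sum_{j\le N(l_3)}c_j\gamma_\theta(\tau_j)-c_1'\gamma_{\theta'}(s_1')-c_2'\gamma_{\theta'}(s_2')=0
\end{equation}
for some coefficients $c_j$.

Apply Lemma \ref{sard} to the left side of \eqref{rel}, with $u=((c_j),\theta',s_1',s_2',c_1',c_2')$. It shows that the vectors $c_j\gamma_\theta'(\tau_j)$ span a space of dimension at most $5$ modulo $V_{l_3}$. On the other hand, by \eqref{hall} and Lemma \ref{indep}, any six of the vectors $\gamma'_\theta(\tau_j)$ with $\tau_j<l_2$ are independent modulo $V_{l_3}$. Hence at most five jumps before $l_2$ have $c_j\ne0$.

These jumps cut $(l_1,l_2)$ into at most six open intervals, one of which contains $m_0$ integers. The corresponding coordinates of \eqref{rel} and Lemma \ref{zeros} with $\nu=1$ give $c_1'=c_2'=0$, a contradiction.

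(iii) The upper bound follows from (ii). For any estimator, the sets $\{\hat\theta_n=\theta\}\subset\R^n$ are disjoint, so all but countably many of them are Lebesgue null. For the corresponding $\theta$, (i) gives $\hat\theta_n\ne\theta$ almost surely on $\{T_1>n\}$. This is the lower bound.

By \eqref{borel}, $\PP(T_D=k)\le D\mu^{1-D}\PP(T_1=k)$ and $\PP(T_D=\infty)\le D\,\PP(T_1=\infty)$. Stirling's formula gives $\PP(T_1=k)\asymp k^{-3/2}e^{-k(\mu-1-\log\mu)}$. The remaining claims follow. \qed

\subsection{Proof of Theorem \ref{t2}}

We start with (i). Fix $1<\mu_1<\mu$, and fix $0<\beta\le1/8$ with $(1-2\beta)\mu>\mu_1$. Let $S$ be the set of points of $(0,n)$ at distance at least $\beta$ from the integers. Put $g=\log n$, $\theta_0=\min\Theta$ and $\gamma=\gamma_{\theta_0}$. The constants $c,C$ may depend on $H,\Theta,\mu,\mu_1,\beta$, and $n$ is large. Since the drift is negative, \eqref{rep} gives $|\gamma|\le n^C$ on $S$.

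We use Cartan's estimate \cite{Lev} in the following form. Let $f$ be holomorphic with $|f|\le1$ in a disc, and let $|f|\ge e^{-u}$, $u\ge1$, at some point of a smaller concentric disc. Then for $0<\eta\le1/2$ we have $|f|\ge\eta^{Cu}$ in the smaller disc, outside discs of total diameter $\eta$. Here $C$ depends only on the ratio of the radii.

\begin{lem}\label{vis}
There is an absolute constant $K\geq 1$ such that the following holds for large $n$. Let $g\le R\le n$. Let $x\in\R^n$ be a unit vector with $|x_k|\ge e^{-R}$, and let $i$ be a cell with $0\le k-i\le R$. Then $|\langle x,\gamma(s)\rangle|\ge\exp(-R^K)$ for all $s\in S\cap(i-1,i)$ outside a set of measure $n^{-4}$.
\end{lem}

\begin{proof}
By \eqref{rep}, on cell $i$,
\[
f(s):=\langle x,\gamma(s)\rangle=\sum_{l\ge i}x_l(l-s)^{a-1}A_l(s),
\]
where $A_l$ is holomorphic for $\re s>0$ and $A_l(l)=-1$. There is $\rho\in(0,1/4)$, independent of $k$, such that $|A_k|\ge1/2$ for $|s-k|\le\rho$. The function $f$ continues along any path that avoids $\mathcal Z=\mathbb Z\cup\{\re s\le0\}$. All its branches are bounded by $e^{CR}$ where $|s-i|\le10R$ and $\operatorname{dist}(s,\mathcal Z)\ge\min(\rho,\beta)/2$.

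Continue $f$ along straight lines from $s_0=i-1/2$ to $k+\mathrm i(k-s_0)$ and down to $k+\mathrm i\rho$. Then go once around the circle $|s-k|=\rho$. The last step changes only the term $l=k$, and changes it by at least $ce^{-R}$. So $|f|\ge ce^{-R}$ somewhere on the path.

Cover the path by discs $B_0,B_1,\dots,B_J$ centred on it, with $B_0$ centred at $s_0$ and $B_{j+1}\subset2B_j$. Take each radius to be one eighth of the distance from the centre to $\mathcal Z$. We can do this with $J\le C_0\log R+C$, where $C_0$ is absolute. For $\tilde f=e^{-CR}f$, the three circles theorem in $4B_j$ gives $\sup_{B_{j+1}}|\tilde f|\le(\sup_{B_j}|\tilde f|)^{1/2}$. Hence $\sup_{B_0}|\tilde f|\ge\exp(-CR^{1+C_0})$.

Finally apply Cartan's estimate with centre $s_0$, radii $1/2-\beta/2$ and $1/2-\beta$, and $\eta=n^{-4}$. The lemma follows with $K=C_0+3$.
\end{proof}

Put
\[
\ell=\lceil g^6\rceil,\quad h=\lceil g^5\ell^K\rceil,\quad L=\ell h^2,\quad \Lambda=L^{K+2},\quad \xi=8(2\Lambda)^K.
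\]
All these are bounded by absolute powers of $g$. Extra observations can only help an estimator, so we increase $n$ to the next multiple of $L$. Divide the cells into \emph{blocks} of length $L$, and each block into \emph{sub-blocks} of length $\ell$. For $x\in\R^n$, let $x_I$ be its restriction to a block $I$, and let $x'$ be its restriction to the indices larger than $3L$.

By thinning, split the jumps in $S$ into independent Poisson processes $\Pi_0,\dots,\Pi_{\lceil2g\rceil}$. The process $\Pi_0$ has mean $\mu_1$ per cell, and each of the others has intensity at least $c/g$ on $S$. Put
\[
Q_i=\sum_{s\in\Pi_0\cup\dots\cup\Pi_i}\gamma(s)\gamma(s)^{\mathsf T},\qquad \|x\|_0^2=x^{\mathsf T}Q_0x .
\]
The aim of Steps 1 to 3 is a lower bound on the smallest eigenvalue of the last $Q_i$.

\medskip
\emph{Step 1: the points of $\Pi_0$.} We claim that, with probability at least $1-q(\mu_1)-o(1)$, the following two statements hold. First,
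\begin{equation}\label{bdry}
|x|\le e^\Lambda(|x'|+\|x\|_0)\qquad\text{for all }x\in\R^n.
\end{equation}
Second, for every block $I$ after the third there is a subspace $U_I\subset\R^n$ of codimension at most $L/g^3$ such that
\begin{equation}\label{loc}
|x_I|\le e^h\|x\|_0+n^Ce^{-h}|x'|\qquad\text{for }x\in U_I.
\end{equation}

For a sub-block, let $u$ be the maximum over $0\le l\le\ell$ of $l$ minus the number of points of $\Pi_0$ in its first $l$ cells. By \eqref{borel}, $u\le g^2$ for all sub-blocks with probability $1-o(1)$. Condition on the cell counts. Order the points by cell, and at random within each cell, so that they are independent and uniform in their parts of $S$. Select the first $\ell-u$ points of each sub-block.

Let $s$ be a selected point, in cell $i$. By the count in \eqref{hall}, there is a unit vector $x$, supported on the indices $\ge i$ of the sub-block, that is orthogonal to $\gamma(\tilde s)$ for all later selected points $\tilde s$. (For later sub-blocks this is automatic.) We choose $x$ as a function of those later points. Lemma \ref{vis} with $R=\ell$ gives $|\langle x,\gamma(s)\rangle|\ge\exp(-\ell^K)$, simultaneously for all selected $s$, with probability $1-o(1)$.

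Let $I=(y-L,y]$ with $y\ge4L$. Let $B$ be the matrix with rows $\gamma(s)_I$, where $s$ runs over the selected points of $I$ outside its last sub-block. It has at least $L-L/g^4-\ell$ rows, and its norm is at most $n^C$. Each row is at distance at least $\exp(-\ell^K)$ from the span of the later rows. So the product of its singular values is at least $\exp(-L\ell^K)$, and at most $L(\ell^K+Cg)/h\le2L/g^5$ of them are below $e^{-h}$. Hence $|x_I|\le e^h|Bx_I|$ on a subspace of codimension at most $2L/g^4$.

The entry of $Bx_I$ indexed by $s$ is $\langle x,\gamma(s)\rangle-f(y-s)$, where
\[
f(w)=\sum_{l>y}x_l\,\partial_sG_{\theta_0}(l,y-w).
\]
This function is bounded by $n^C|x'|$ on the half disc of Lemma \ref{taylor}. Require its Taylor polynomials of degree $2h$ to vanish on dyadic intervals covering $[1,L]$. These are at most $Ch\log L$ linear conditions on $x$, and they give $|f|\le n^Ce^{-2h}|x'|$ on $[1,L]$. This proves \eqref{loc}.

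With probability at least $1-q(\mu_1)$, the first $l$ cells contain at least $l$ points of $\Pi_0$ for every $l\le3L$. In that case treat the first $3L$ cells as one sub-block with $u=0$. The same argument gives, outside an event of probability $o(1)$, a square matrix of order $3L$ with norm at most $n^C$ and determinant at least $\exp(-(3L)^{K+1})$ in modulus. Its inverse has norm at most $e^{\Lambda/2}$, and \eqref{bdry} follows.

\medskip
\emph{Step 2: almost null vectors are large at many places.} Assume \eqref{bdry} and \eqref{loc}. Let $W$ be a subspace on which $\|x\|_0\le e^{-3\Lambda}|x|$, with orthogonal projection $P_W$. Call $s\in S$ \emph{visible} if $|P_W\gamma(s)|\ge e^{-\xi/8}$. We claim that
\begin{equation}\label{visible}
\operatorname{Leb}\{s\text{ visible}\}\ge\tfrac12g^3\dim W.
\end{equation}

For $x\in W$, \eqref{bdry} gives $|x|\le2e^\Lambda|x'|$. Then \eqref{loc} gives $|x_I|\le|x'|/n$ on $W\cap U_I$. Call a block after the third \emph{active} if $|x_I|>|x'|/n$ for some $x\in W$. If $x\in W$ lies in $U_I$ for every active $I$, then $|x'|^2\le|x'|^2/n$, and so $x=0$. There are therefore at least $g^3\dim W/L$ active blocks.

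For each active block, some unit vector of $W$ has a coordinate of modulus at least $e^{-2\Lambda}$ in that block. By Lemma \ref{vis} with $R=2\Lambda$, the visible points in the preceding block have measure at least $L/2$. This proves \eqref{visible}.

\medskip
\emph{Step 3: sprinkling.} Let $r_i$ be the number of eigenvalues of $Q_i$ that are at most $e^{-i\xi}$. This sequence is nonincreasing and $r_0\le n$. Suppose that $r_i\ge1$. Give the points of $\Pi_{i+1}$ independent uniform arrival times in $[0,1]$, and add them to $Q_i$ in that order. Let $Q$ be the current matrix, and put
\[
\eta=e^{-i\xi}/n,\qquad\eta'=e^{-(i+1)\xi},\qquad\Psi=\log\det(Q+\eta)-\log\det(Q+\eta')\ge0.
\]
At the start $\Psi\le\xi r_i+1$. Adding a point $s$ decreases $\Psi$ by
\[
\log\frac{1+\gamma(s)^{\mathsf T}(Q+\eta')^{-1}\gamma(s)}{1+\gamma(s)^{\mathsf T}(Q+\eta)^{-1}\gamma(s)}\ge0 .
\]
Let $W$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\eta'$. Step 2 applies to $W$, because $Q\ge Q_0$. If $s$ is visible, the fraction is at least $n^{-C}e^{-\xi/4}\eta/\eta'\ge e^{\xi/2}$. So at most $3r_i$ points are visible when they arrive.

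If $r_{i+1}>r_i/2$, then $\dim W>r_i/2$ at all times. By \eqref{visible}, visible points then arrive with stochastic intensity at least $cg^2r_i$ throughout $[0,1]$. Hence the conditional probability that $r_{i+1}>r_i/2$ is at most
\[
\PP\big(\mathrm{Poisson}(cg^2r_i)\le3r_i\big)\le n^{-2}.
\]
After $\lceil2g\rceil$ halvings we reach $r_i=0$. Thus, with probability at least $1-q(\mu_1)-o(1)$,
\begin{equation}\label{smin}
\sum_{\tau_j\in S}\gamma(\tau_j)\gamma(\tau_j)^{\mathsf T}\ge\sigma\,\mathrm{Id},\qquad\sigma=e^{-3g\xi}.
\end{equation}

\medskip
\emph{Step 4: integration by parts.} Let $\chi$ be a smooth $1$-periodic function with values in $[0,1]$, equal to $1$ on $S$ and to $0$ within $\beta/2$ of the integers. Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
\[
Q(\theta)=\sum_{\tau_j<n}\chi(\tau_j)\gamma_\theta(\tau_j)\gamma_\theta(\tau_j)^{\mathsf T},\qquad \varphi_\theta=\psi\big(\sigma n^{-1}\operatorname{tr}Q(\theta)^{-1}\big),
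\]
with $\varphi_\theta=0$ if $Q(\theta)$ is singular. By \eqref{smin}, $\E\varphi_{\theta_0}\ge1-q(\mu_1)-o(1)$.

Regard $Y=(Y_1,\dots,Y_n)$ as a function of $\theta$ and the jumps. Put $v_j=\chi(\tau_j)\gamma_\theta(\tau_j)^{\mathsf T}Q(\theta)^{-1}\partial_\theta Y$, so that $\sum_jv_j\partial_{\tau_j}Y=\partial_\theta Y$. Given $N(n)$, the jumps in random order are independent and uniform on $(0,n)$. Integration by parts produces no boundary terms, because of $\chi$. For $F\in C_c^\infty(\R^n)$ it gives
\[
\frac d{d\theta}\E[F(Y)\varphi_\theta]=\E\Big[F(Y)\Big(\partial_\theta\varphi_\theta-\sum_j\partial_{\tau_j}(v_j\varphi_\theta)\Big)\Big].
\]
On the support of $\varphi_\theta$ we have $\|Q(\theta)^{-1}\|\le2n/\sigma$. By \eqref{rep}, the inner bracket is therefore bounded by $(n(1+N(n))/\sigma)^C(1+\sum_{\tau_j<n}\tau_j^{-a})$, whose mean is at most $(n/\sigma)^{C'}$. So the measures $\nu_\theta=\E[\varphi_\theta1_{\{Y\in\cdot\}}]$ are $(n/\sigma)^{C'}$-Lipschitz in $\theta\in\Theta$ for the total variation norm.

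Choose an absolute $\kappa$ with $g^\kappa\ge g^2\xi$ for large $n$. Put $\theta_i=\theta_0+3ie^{-g^\kappa}$ for $0\le i<n$. Then $\max_i\|\nu_{\theta_i}-\nu_{\theta_0}\|\to0$. The sets $\mathcal A_i=\{|\hat\theta_n-\theta_i|\le e^{-g^\kappa}\}$ are disjoint, so $\nu_{\theta_0}(\mathcal A_i)\le1/n$ for some $i$. For this $i$,
\[
\PP_{\theta_i}(\mathcal A_i)\le\nu_{\theta_i}(\mathcal A_i)+1-\nu_{\theta_i}(\R^n)\le q(\mu_1)+o(1).
\]
Letting $\mu_1\uparrow\mu$ proves (i).

\medskip
\emph{Proof of (ii).} We first show that, on $\{T_1=k\}$, the Jacobian determinant of $\Phi_k$ with respect to $(\theta,\tau_1,\dots,\tau_{k-1})$ is almost surely nonzero. Expanding along the first row writes it as
\[
J_0+\sum_{\tau_j<1}(1-\tau_j)^{a-1}J_j,\qquad J_0=-\partial_\theta M_\theta(1)\det\big(\partial_sG_\theta(l,\tau_j)\big)_{2\le l\le k,\ j<k}.
\]
In each variable of the first cell, $J_0$ and the $J_j$ are holomorphic for $0<\re\tau<2$. If the determinant vanished identically, continuation around each $\tau_j=1$ would give $J_j\equiv0$, and so $J_0\equiv0$. But $\partial_\theta M_\theta(1)>0$, and Lemma \ref{indep} shows that $J_0\not\equiv0$ once the variables of the first cell are continued into the second.

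For each $k$ and each choice of cells, cover the set where this determinant is nonzero by countably many open sets on which $\Phi_k$ is injective. List the drift components of all the local inverses as $\vartheta_1,\vartheta_2,\dots$. Each is a partially defined function of finitely many observations. Almost surely on $\{T_1<\infty\}$, one of them equals $\theta$.

To choose among them we need a consistent estimator. Extend $N$ to a Poisson process on $\R$, and put $\tilde Y_k=\int_{-\infty}^kG^0_\theta(k,s)(dN(s)-\mu\,ds)$. We have
\[
G^0_\theta(t,s)\le C(1+t-s)^{a-1},\qquad G^0_\theta\le G_\theta\le(t/s)^aG^0_\theta\quad(s>0).
\]
Hence $\E(Y_k-\tilde Y_k)^2\to0$ uniformly on $\Theta$: the range $s<k/2$ contributes $O(k^{2a-1})$, and dominated convergence handles the rest. The sequence $\tilde Y$ is stationary and ergodic, and scaling gives $\E\tilde Y_0^2=c_{H}\mu|\theta|^{-2H}$. So $n^{-1}\sum_{k\le n}Y_k^2\to c_H\mu|\theta|^{-2H}$ in $L^1$. The convergence is uniform on $\Theta$, since $\tilde Y_0$ is continuous in $\theta$ in $L^2$. This yields estimators $\tilde\theta_n$ and numbers $\eps_n\to0$ with $\sup_\Theta\PP_\theta(|\tilde\theta_n-\theta|>\eps_n)\to0$.

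Let $\hat\theta_n$ be the first $\vartheta_j$ that uses at most $n$ observations, is defined at the data, and lies within $\eps_n$ of $\tilde\theta_n$ (and $\hat\theta_n=\tilde\theta_n$ if there is none). On $\{T_1<\infty\}$, only finitely many wrong values precede the first correct one. Hence $\PP_\theta(\hat\theta_n\ne\theta,\ T_1<\infty)\to0$. \qed

\subsection{Proof of Theorem \ref{t3}}

Here $c,C$ depend only on $H$ and $\Theta$, while $C_\eps$ may also depend on $\eps$. We fix a small $\eps$ and let $n\to\infty$. We begin with a quantitative form of Lemma \ref{zeros}.

\begin{lem}\label{trans}
There are $C,p\geq1$ with the following property. Let $k\ge4$, let $\theta\ne\theta'$ in $\Theta$, let $w\in\R^{m_0}$ and let $\eta>0$. Consider the set of $s\in[k-1,k+1]$ such that, for some $s'\in[k-1,k+1]$,
\[
|G_\theta(k+1+l,s)-G_{\theta'}(k+1+l,s')-w_l|\le\eta,\qquad1\le l\le m_0.
\]
This set has measure at most $C\eta|\theta-\theta'|^{-p}$.
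\end{lem}

\begin{proof}
Consider the map $(s,s')\mapsto(G^\omega_\theta(1+l,s)-G^\omega_{\theta'}(1+l,s'))_{l\le m_0}$. The Gram determinant of its two partial derivatives is analytic in $(\theta,\theta',s,s',\omega)$ near the compact set $\Theta^2\times[-1,1]^2\times[0,1/4]$. By Lemma \ref{zeros}, it vanishes on this set only where $\theta=\theta'$. The \L ojasiewicz inequality \cite{BM} then bounds it below by a constant times a power of $|\theta-\theta'|$.

So the smallest singular value of the derivative is at least $\rho=c|\theta-\theta'|^{p/3}$, for some $p$. The second derivatives are bounded. Divide $[-1,1]^2$ into $O(\rho^{-2})$ squares of side $c\rho$. On each of them the map multiplies distances by at least $\rho/2$, so the solutions form a set of diameter $O(\eta/\rho)$.
\end{proof}

We also need a way to see from the data that a jump has occurred. Say that there is a \emph{kink} at $k$ if $Y_{k+1}-Y_k>(Y_k-Y_{k-1})_+$.

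\begin{lem}\label{kink}
If $\theta<0$ and there is a kink at $k\ge2$, then $N$ has a jump in $[k-1,k+1]$.
\end{lem}

\begin{proof}
Since $a<1/2$, we have $\partial_t\log z(t,s)=a/t-(1-a)/(t-s)<0$. If there is no jump in $[k-1,k+1]$, then $Z(t)=\sum_{\tau_j<t}z(t,\tau_j)-bt^a$ decreases on this interval. Therefore
\[
(Y_{k+1}-Y_k)-e^\theta(Y_k-Y_{k-1})=\int_0^1e^{\theta v}\big(Z(k+1-v)-Z(k-v)\big)dv<0 .\qedhere
\]
\end{proof}

\emph{Step 1: good windows.} A \emph{cycle} of length $\ell$ is a configuration of $\ell-1$ points in $(0,\ell)$ whose first idle time is $\ell$. A cycle of length $1$ is an empty cell. The idle times cut a Poisson process of intensity $1$ into independent, identically distributed cycles.

Call a cycle $(\theta,\beta)$-\emph{regular} if three conditions hold:
\begin{itemize}
\item $\ell\le\eps^{-2}$;
\item its points $s_j$ are at distance more than $\beta$ from the integers;
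\item the $\ell-1$ singular values of $(\partial_sG^0_\theta(l,s_j))_{l\le\ell,\,j<\ell}$ exceed $\beta$.
\end{itemize}
At intensity $1$, \eqref{borel} gives $\PP(\ell>\eps^{-2})\le C\eps$ and $\E[\ell;\ell\le\eps^{-2}]\le C/\eps$. The probability of regularity is lower semicontinuous in $\theta$. By Lemma \ref{indep}, it increases to $\PP(\ell\le\eps^{-2})$ as $\beta\downarrow0$. By compactness, we can fix $\beta=\beta(\eps)$ such that a cycle is $(\theta,2\beta)$-regular with probability at least $1-C\eps$, for every $\theta\in\Theta$.

Let $m_1\ge m_0+2$ be a constant depending only on $H$ and $\Theta$, to be chosen in Step 3. A \emph{probe} consists of $m_1$ empty cycles, then a cycle of length $2$ with its point in $(0,1/2)$, then $m_1$ empty cycles. If the middle cycle occupies $(k,k+2)$, we call $k$ the \emph{site} of the probe.

For a large integer $R$, put $L=\lceil CR/\eps\rceil$ and $r=\lfloor cR\rfloor$. Call the window $(k_0,k_0+L)$ \emph{good} if the first $R$ cycles of the process restarted at $k_0$ are $(\theta,2\beta)$-regular, have total length $T\le L$, and contain $2r$ disjoint probes.

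At intensity $1$, all $R$ cycles are regular with probability at least $e^{-C\eps R}$. Given this, they are independent, their mean length is at most $C/\eps$, and any $2m_1+1$ consecutive ones form a probe with probability at least $c$. By Markov's and Chebyshev's inequalities, for suitable constants in $L$ and $r$, the window is then good with probability at least $1/2$. Up to the stopping time $T\le L$, the likelihood ratio of intensity $1+\eps$ to intensity $1$ is
\[
(1+\eps)^{T-R}e^{-\eps T}\ge\exp(-\eps R-\eps^2L/2).
\]
So at intensity $\mu$ a window is good with probability at least $e^{-C_1\eps R}$. Choose
\[
R=\Big\lfloor\frac{\log n}{2C_1\eps}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_2R}{\log(1/\eps)}\Big\rfloor,\qquad\delta=e^{-m},
\]
with $c_2$ to be fixed below. Disjoint windows are independent. Hence $[n/2,n]$ contains a good window with probability $1-o(1)$, uniformly in $\theta$. For small $\eps_0$ we have $m,r\ge3\log n$.

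\medskip
\emph{Step 2: the estimator.} Consider the vectors $(f(1),\dots,f(L))\in\R^L$, where $f$ is holomorphic and bounded by $e^m$ on the half disc of Lemma \ref{taylor}. Discretize the first $m$ values. On each dyadic interval of $[m,L]$, discretize the first $O(m)$ Taylor terms. This gives a $\delta$-net $\mathcal B$ of these vectors in the maximum norm, with
\begin{equation}\label{net}
\log|\mathcal B|\le Cm^2\log(L/m)\le rm/4 .
\end{equation}
The last inequality holds if $c_2$, and then $\eps_0$, are small enough.

Let $\Theta_\delta\subset\Theta$ be a $\delta$-net with at most $C/\delta$ elements. A \emph{certificate} for $\theta'\in\Theta_\delta$ consists of an integer $k_0\in[n/2,n-L]$, a vector $B\in\mathcal B$, and $R$ cycles laid end to end from $k_0$, such that:
\begin{itemize}
\item the cycles are $(\theta',\beta)$-regular, their total length $T$ is at most $L$, and the position of each point within its cycle is in $\delta\mathbb Z$;
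\item they contain $r$ disjoint probes, and the data have a kink at the site of each;
\item their points $s_j'$ satisfy $|Y_{k_0+l}-B_l-\sum_jG_{\theta'}(k_0+l,s_j')|\le L^4\delta$ for $1\le l\le T$.
\end{itemize}
Let $\hat\theta_n$ be the smallest $\theta'$ that has a certificate, and $\min\Theta$ if there is none.

\medskip
\emph{Step 3: a certificate exists.} With probability $1-o(1)$, there is a good window in $[n/2,n]$, we have $\sum_{\tau_j<n}\tau_j^{-a}\le n$, and every interval of length $\log n$ in $(0,n)$ has at most $C\log n$ jumps. We work on this event.

By \eqref{rep}, the function $f(w)=\sum_{\tau_j<k_0}G_\theta(k_0+w,\tau_j)-M_\theta(k_0+w)$ is holomorphic and bounded by $n^3\le e^m$ on the half disc. Choose $B\in\mathcal B$ within $\delta$ of it. Round $\theta$ to $\theta'\in\Theta_\delta$, and round the points of the $R$ cycles down to the grid. The cycles remain $(\theta',\beta)$-regular. By \eqref{rep}, the total error is at most $C_\eps L^3\delta\le L^4\delta$.

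It remains to find the kinks. The function $y=\partial_tG_\theta(\cdot,s)$ solves $y'=\theta y+\partial_tz$. Also $|\partial_tz|\le(t/s)^a(t-s)^{a-2}$ and $|y(s+1)|\le C(1+1/s)^a$. Since $\max\Theta<0$, it follows that
\[
|\partial_tG_\theta(t,s)|\le C(t/s)^a(t-s)^{a-2},\qquad t\ge s+1.
\]
Similarly $|M_\theta'(t)|\le Ct^{a-1}$.

Let $k$ be the site of one of the last $r$ probes, so that $k-k_0\ge r$. For $t\in[k-1,k+1]$, we bound the derivative of all terms of $Y_t$ other than the jump of the probe.
\begin{itemize}
\item The jumps before $n/4$, together with $M_\theta$, contribute $O(n^{2a-1})$.
\item The jumps in $[n/4,k_0]$ contribute $O(r^{a-1})$.
\item A cycle ends at $k$, so $(k-l,k)$ has at most $l$ jumps for $l\le k-k_0$. It has none for $l\le m_1$. So the jumps in the window contribute at most $Cm_1^{a-1}$.
\end{itemize}
The jump of the probe adds nothing to $Y_{k-1}$ and $Y_k$, and adds at least a constant $c_3>0$ to $Y_{k+1}$. Choose $m_1$ with $Cm_1^{a-1}\le c_3/4$. Then there is a kink at $k$ for large $n$.

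\medskip
\emph{Step 4: distant values have no certificate.} Fix $\theta'\in\Theta_\delta$ with $|\theta'-\theta|\ge\delta^{1/(4p)}$. Fix also $k_0$, $B$, the numbers of points $s_j'$ in the cells, and the sites of the probes. The last two can be chosen in at most $e^{CL}$ ways.

Given the earlier cycles and the data, at most $L^{5\ell}$ choices of the next cycle, of length $\ell$, fit its $\ell$ observations. Indeed, $G^{1/k}$ and its derivatives converge to those of $G^0$. So the regular cycles are covered by $C_\eps$ balls on which the map from points to observations multiplies distances by at least $\beta/4$. Each ball contains at most $(C_\eps L^4)^\ell$ admissible grid points.

List the admissible choices in lexicographic order. A certificate is then specified by a sequence of ranks, and there are at most $L^{5L}$ such sequences. Fix one. Each cycle, when it is defined, is now a function of the observations up to its right endpoint.

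Let $k$ be the site of a probe, and condition on $N$ up to time $k-1$. This determines all the points $s_j'$ before the probe. If the certificate is valid, two things happen. By Lemma \ref{kink}, $N$ has a jump in $[k-1,k+1]$. Moreover, for some $s'\in[k,k+1]$,
\[
\Big|\sum_{\tau_j>k-1}G_\theta(k+1+l,\tau_j)-G_{\theta'}(k+1+l,s')-w_l\Big|\le L^4\delta,\qquad1\le l\le m_0,
\]
where $w$ is fixed by the conditioning.

Bound the indicator of this event by a sum over the jumps in $[k-1,k+1]$. Apply the Mecke formula $\E\sum_jF(\tau_j,N-\delta_{\tau_j})=\mu\int\E F(s,N)\,ds$, and absorb the other jumps into $w$. By Lemma \ref{trans}, the conditional probability is at most $CL^4\delta^{3/4}\le\delta^{1/2}$.

The event is determined by time $k+1+m_0$, which precedes the conditioning time of the next probe. So the $r$ bounds multiply. By \eqref{net}, the probability that some $\theta'$ with $|\theta'-\theta|\ge\delta^{1/(4p)}$ has a certificate is at most
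\[
Cn\delta^{-1}|\mathcal B|\,e^{CL}L^{5L}\delta^{r/2}\le\exp\big(-rm/4+C_\eps\log n\,\log\log n\big).
\]
This tends to $0$, since $rm$ is of order $(\log n)^2$.

Together with Step 3, this gives $|\hat\theta_n-\theta|\le e^{-m/(4p)}$ with probability $1-o(1)$, uniformly on $\Theta$. Since $m\ge c\log n/(\eps\log(1/\eps))$, the theorem follows. \qed

\section{Numerical Values and Discussion}

For $\theta\in\Theta\subset(-\infty,0)$, Theorems \ref{t1} and \ref{t2} identify the best limiting probability of exact recovery as $q(\lambda\Delta)$. It is attained at every $\theta$, and no sequence of estimators exceeds it at more than countably many. It does not depend on $H$ or $\theta$. The values below come from the equation for $q$ and involve no simulation.

\begin{center}
\begin{tabular}{c|cccccc}
\hline
$\lambda\Delta$&$\le1$&1.1&1.25&1.5&2&3\\ \hline
$q(\lambda\Delta)$&1&0.824&0.629&0.417&0.203&0.060\\ \hline
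\end{tabular}
\end{center}

We end with three comments.

\begin{enumerate}
\item The threshold is caused by the memory. It is absent in the Markov case, and it lies at $\lambda\Delta=1$ for every $H\in(1/2,1)$.
\item For $1<\lambda\Delta\le1+\eps_0$, the best attainable error lies between $\exp(-(\log n)^\kappa)$ and $n^{-\alpha}$. We have not determined its exact order. Nor do we know whether the rate $n^{-1/2}$ becomes optimal for large $\lambda\Delta$.
\item The estimators are exhaustive searches and use exact observations. Efficient algorithms, and the effect of measurement error, remain to be studied.
\end{enumerate}

\end{document}
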